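# The Price of Policy Convergence: Exact Efficiency Bounds for Prediction-Powered Adaptive Inference with High-Dimensional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference for contextual bandits assumes that the data-collection policy converges, and classical efficiency theory suggests that this assumption costs nothing. We show that it is costly when the pretrained model also supplies an embedding whose dimension $d$ is comparable to the number of labels $n$. For embeddings that are uniform on a sphere, we determine the exact asymptotic minimax variance of an arm's mean reward, over all estimators and all adaptive policies with exploration rate $\epsilon$. The answer is given by a two-dimensional differential equation. We also determine the exact minimax variance over convergent policies. It is strictly larger, and the ratio is unbounded. The optimal policy removes the linear part of the AI model's error with $n\gg d/\log(1/\epsilon)$ labels, whereas convergent policies need $n\gg d$. Although this policy does not converge, it yields an exactly unbiased estimator and, after an arbitrarily small perturbation, valid Wald intervals under arbitrary reward misspecification.

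## 1. Introduction

A contextual bandit decides who receives a treatment, and therefore which labels the analyst will see. A costly or apparently inferior treatment is played only at a small rate $\epsilon$, so its labels are scarce. Pretrained AI models can help in two ways: they predict the missing outcomes, and they provide embeddings along which their own errors can be corrected.

Sargent et al. (2026) developed the first of these uses. Their Prediction-Powered Adaptive Inference (PPAI) estimator is asymptotically normal when the policy converges, and they optimize its variance over a scalar weight. Convergence appears harmless because the semiparametric bound of a sequential design depends only on its average propensity (Armstrong, 2022; Li & Simchi-Levi, 2026). However, attaining that bound ordinarily requires learning the model's error, which is impossible with a few hundred labels and a thousand embedding coordinates.

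This leads to the question we study: *what is the smallest variance achievable when both the policy and the estimator may be chosen freely, and can a convergent policy achieve it?*

Our **contributions** are as follows.

1. (**Theory**) We find the exact minimax variance $V^*$ over all policies and estimators when $n/d\to\alpha\in(0,\infty)$ (Theorem 3.1), and its counterpart $V^{\rm conv}$ over convergent policies (Theorem 3.2).
2. (**Method**) We attain $V^*$ with an explicit online policy. It explores where a running ridge regression predicts worst, and it lowers the ridge penalty at the speed that makes the regression coefficient asymptotically a martingale.
3. (**Robustness and Efficiency**) We prove $V^*<V^{\rm conv}$, even under a minimum sampling probability. At low noise, their ratio decays as a power of $\epsilon$ (Corollary 3.3). We establish asymptotic normality without any reward model (Theorem 3.4), including for Z-functionals (Corollary 3.5).

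### 1.1. Related Work

**Inference in Adaptive Experiments.** PPAI combines prediction-powered inference (Angelopoulos et al., 2023) with the weighted Z-estimation of Guo & Xu (2026). Leiner et al. (2025) obtain valid inference under nonconvergent policies, and Shen et al. (2026) obtain efficiency under a weakened stability condition. These works treat nonconvergence as an obstacle. In our setting it is necessary for efficiency.

**Covariate Balancing.** Sequential balancing is classical (Atkinson, 1982). The closest work is Bhat et al. (2020), who solve sequential A-B testing with elliptical covariates by dynamic programming. They replace the sample covariance by its population value, which suits $n\gg d$. Harshaw et al. (2024) and Arbour et al. (2022) give ridge-type variance bounds for discrepancy-based designs. In proportional dimensions, Lu et al. (2025) study regression adjustment under complete randomization, and Kolossov et al. (2024) study data selection by fixed rules. To our knowledge, the exact optimum over sequential designs was not known in this regime.

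**Techniques.** The martingale construction is inspired by incremental message passing (Montanari, 2019), and our use of characteristics by Hamilton–Jacobi methods (Mourrat, 2021). Singhvi et al. (2026) use a policy-independence property similar to Lemma B.3 to study Bayes regret. Lemma B.6 adapts a phenomenon known for i.i.d. designs (Ghorbani et al., 2021). Lemma B.7 is a second-order Poincaré argument in the style of Chatterjee (2009).

### 1.2. PPAI Background

Let $\theta^*$ solve $\mathbb E\,g(X,Y(a);\theta^*)=0$. Given a predictor $f$ and unlabeled contexts $\tilde X_1,\dots,\tilde X_N$, PPAI solves

$$\frac\lambda N\sum_{i=1}^N g(\tilde X_i,f(\tilde X_i);\theta)+\sum_{k=1}^n w_k\big\{g(X_k,Y_k;\theta)-\lambda g(X_k,f(X_k);\theta)\big\}=0. \tag{1}$$

Here $k$ indexes the rounds in which action $a$ was played, and $w_k$ is the inverse propensity divided by the horizon. We keep the form of (1) and change the policy and the weights.

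## 2. Problem Setting

Contexts and potential outcomes are i.i.d. across rounds. In round $t$, the decision-maker sees $X_t$ and plays $a$ with probability $\pi_t(X_t)$, using fresh randomness. The function $\pi_t$ may depend on the whole history and on an independent unlabeled sample from $\mathcal P_X$. The experiment ends at the round $T$ in which $a$ is played for the $n$th time. Our main target is $\theta^*=\mathbb E\,Y(a)$.

The pretrained model supplies a prediction $f(X)$ and an embedding $U=U(X)\in\mathbb R^d$.

**Assumption 2.1** (Spherical embedding). The law of $U$ is the uniform distribution $\nu$ on the sphere of radius $\sqrt d$.

**Assumption 2.2** (Scaling). As $d\to\infty$, we have $n/d\to\alpha\in(0,\infty)$, $N/n\to\infty$, and $\operatorname{Var}f(X)=O(1)$.

Assumption 2.1 does not involve rewards. It holds for any nondegenerate elliptical embedding after centering, whitening and normalization. Contrastive encoders are trained toward it (Wang & Isola, 2020).

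Every square-integrable prediction error has a decomposition

$$R:=Y(a)-f(X)=r_0+\beta^\top U+R_\perp,\qquad r_0=\mathbb ER,\quad \beta=\mathbb E[UR].$$

For $\sigma,\tau>0$, let $\mathcal P(\sigma,\tau)$ contain all reward laws with $\|\beta\|\le\tau$ and $\mathbb ER_\perp^2\le\sigma^2$. The remainder $R_\perp$ may be nonlinear and heteroskedastic.

Fix $\epsilon\in(0,1)$ and $\pi_{\min}\in[0,\epsilon]$. A policy is *admissible* if, in every round,

$$\pi_{\min}\le\pi_t\le1,\qquad \int\pi_t\,d\mathcal P_X=\epsilon .$$

A sequence of admissible policies is *convergent* if

$$\sup_{P\in\mathcal P(\sigma,\tau)}\ \inf_{\bar\pi}\ \frac1n\,\mathbb E\sum_{t\le T}|\pi_t(X_t)-\bar\pi(X_t)|\to0, \tag{2}$$

where $\bar\pi$ ranges over nonrandom functions into $[0,1]$. This is a time-averaged form of Assumption 3.1 of Sargent et al. (2026). The limit $\bar\pi$ may depend on $P$ and $d$.

### 2.1. Warm-Up: Equal Weights

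The following calculation is only motivation. With equal weights, the linear part of $R$ contributes $\beta^\top S_n/n$ to the error, where $S_k=U_1+\dots+U_k$. Under uniform exploration, $\|S_k\|^2$ grows by $d$ per label.

Suppose instead that we label the $\epsilon$-fraction of contexts pointing most strongly against $S_k$. The growth becomes about $d-2\mu\|S_k\|$, with $\mu\approx\sqrt{2\log(1/\epsilon)}$, so $\|S_k\|$ stalls near $d/(2\mu)$. This reduces the error without learning $\beta$. The optimal policy must combine this effect with regression adjustment.

## 3. Our Method and Its Optimality

**The estimator.** Regress the constant $1$ on the labeled embeddings:

$$\Psi_k(\Lambda)=\min_{b\in\mathbb R^d}\ \sum_{i\le k}(1-U_i^\top b)^2+\Lambda\|b\|^2 .$$

Put $\rho_*=\sigma^2/\tau^2$. Let $\Psi_n=\Psi_n(d\rho_*)$, with minimizer $m_n$. Our estimator is

$$\hat\theta=\frac1N\sum_{i=1}^Nf(\tilde X_i)+\sum_{k=1}^nw_k\{Y_k-f(X_k)\},\qquad w_k=\frac{1-U_k^\top m_n}{\Psi_n}. \tag{3}$$

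Let $G=(U_k^\top U_l/d)_{k,l\le n}$. The normal equations give $\Psi_n=\rho_*\mathbf 1^\top(G+\rho_*I)^{-1}\mathbf 1$ and

$$\sum_kw_k=1,\qquad \sigma^2\|w\|^2+\tau^2w^\top Gw=\sigma^2/\Psi_n. \tag{4}$$

The policy should therefore make $\Psi_n$ large.

**The efficiency bound.** Let $Z\sim\mathcal N(0,1)$ and $\mathcal Q=\{q:\ \pi_{\min}/\epsilon\le q\le1/\epsilon,\ \mathbb Eq(Z)=1\}$. Define

$$F(u)=\max_{q\in\mathcal Q}\mathbb E\big[q(Z)(1+\sqrt u\,Z)^2\big],\qquad u\ge0 .$$

For $v=\sqrt u>0$, the maximizer $q_v$ equals $1/\epsilon$ where $|1+vz|$ exceeds a threshold, and $\pi_{\min}/\epsilon$ elsewhere. For $s\ge0$ and $\rho>0$, let $\kappa(s,\rho)$ be the unique root in $(0,1)$ of

$$\frac{\kappa}{1-\kappa}=\rho+s\kappa. \tag{5}$$

Fix a solution on $[0,\alpha]$, which exists by Lemma B.2, of

$$u'=F(u)\,\partial_\rho\kappa(s,\rho),\qquad \rho'=-F'(u)\,\kappa(s,\rho),\qquad u(0)=0,\quad\rho(\alpha)=\rho_*. \tag{6}$$

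Along this solution, set

$$\psi=\int_0^\alpha\kappa\,\{F(u)-uF'(u)\}\,ds,\qquad V^*=\frac{\alpha\sigma^2}{\psi}.$$

Write $s_k=k\alpha/n$, $u_k=u(s_k)$, $v_k=\sqrt{u_k}$ and $\Lambda_k=d\rho(s_k)$. Let $T_d$ be the increasing map that carries $\mathcal N(0,1)$ to the law of one coordinate of $U$.

**Algorithm 1** (Annealed Ridge Exploration)

Draw a uniform unit vector $\hat m_0$. For $k=1,\dots,n$:

1. Until the $k$th label is obtained, play $a$ with probability $\epsilon\,q_{v_k}\big(T_d^{-1}(-\hat m_{k-1}^\top U(X_t))\big)$.
2. Compute the minimizer $m_k$ in $\Psi_k(\Lambda_k)$, and set $\hat m_k=m_k/\|m_k\|$.

Return the estimator (3).

This policy is admissible. By rotation invariance, its average propensity is $\epsilon$ at every context, exactly as for uniform exploration.

**Theorem 3.1** (Exact efficiency bound). *Under Assumptions 2.1 and 2.2,*

$$\lim_{d\to\infty}\ \inf_{\pi,\tilde\theta}\ \sup_{P\in\mathcal P(\sigma,\tau)}n\,\mathbb E(\tilde\theta-\theta^*)^2=V^*,$$

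*where the infimum is over all admissible policies and all estimators. Algorithm 1 attains the limit. Its estimator is exactly unbiased for every square-integrable reward law.*

In particular, $V^*$ does not depend on which solution of (6) is used.

**Theorem 3.2** (Convergent policies). *Under the same assumptions, every convergent sequence of policies and every sequence of estimators satisfy*

$$\liminf_{d\to\infty}\ \sup_{P\in\mathcal P(\sigma,\tau)}n\,\mathbb E(\tilde\theta-\theta^*)^2\ \ge\ V^{\rm conv}:=\frac{\sigma^2}{\kappa(\alpha,\rho_*)} .$$

*Uniform exploration with the estimator (3) attains this bound.*

To compare the bounds, let $\bar\mu_j=\max_{q\in\mathcal Q}\mathbb E[q(Z)Z^j]$ for $j=1,2$. As $\epsilon\to0$ with $\pi_{\min}\le\epsilon/2$, both $\bar\mu_1^2$ and $\bar\mu_2$ have order $\log(1/\epsilon)$. When $\pi_{\min}=0$, both are asymptotic to $2\log(1/\epsilon)$.

**Corollary 3.3** (Price of convergence). *Suppose $\pi_{\min}<\epsilon$, and let $b=\sqrt{\alpha\bar\mu_2}$.*

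*(i) $V^*<V^{\rm conv}$.*

*(ii)* $\displaystyle \frac{\sigma^2}{1+b}\Big(1+\frac1{\rho_*+b+2b^2}\Big)\le V^*\le\sigma^2+\frac{\tau^2}{4\alpha\bar\mu_1^2}.$

*(iii) If $\alpha<1$ and $\sigma\to0$, then $V^{\rm conv}\to(1-\alpha)\tau^2$, while*

$$\limsup V^*\le\frac{\alpha\bar\mu_2\,\tau^2}{(1-\alpha)^{-\bar\mu_2}-1}.$$

By (ii), for small $\epsilon$ and $\pi_{\min}\le\epsilon/2$, the variance falls from $\sigma^2+\tau^2$ to the known-$\beta$ value $\sigma^2$ at the scale $n\asymp d/\log(1/\epsilon)$. For convergent policies this happens only at $n\asymp d$. When $\pi_{\min}=0$, the bound in (iii) is $\tau^2\epsilon^{2|\log(1-\alpha)|+o(1)}$.

For confidence intervals, we perturb the embedding by a fixed, arbitrarily small angle $\eta\in(0,\pi/2)$. In each round, replace $U$ by $U\cos\eta+U'\sin\eta$, where $U'$ is drawn uniformly from the points of the sphere orthogonal to $U$. The new embedding again has law $\nu$. Put $\tau_\eta^2=\|\beta\|^2\cos^2\eta$ and $\sigma_\eta^2=\operatorname{Var}R-\tau_\eta^2$.

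**Theorem 3.4** (Asymptotic normality). *Under Assumptions 2.1 and 2.2, run Algorithm 1 on the perturbed embedding with any fixed $\rho_*>0$. Suppose $\mathbb E(R-r_0)^4$ and $1/\operatorname{Var}R$ are bounded. Then*

$$\frac{\hat\theta-\theta^*}{\sqrt{\Sigma_n}}\xrightarrow{d}\mathcal N(0,1),\qquad\Sigma_n=\sigma_\eta^2\|w\|^2+\tau_\eta^2\,w^\top Gw .$$

*If the reward laws lie in $\mathcal P(\sigma,\tau)$ and $\rho_*=\sigma^2/\tau^2$, then $n\Sigma_n\le(1+\sin^2\eta/\rho_*)V^*+o_p(1)$.*

Appendix C gives a consistent estimate of $\Sigma_n$. A poor choice of $\rho_*$ thus affects the width of the interval but not its asymptotic coverage.

**Corollary 3.5** (Z-functionals). *Use the design of Theorem 3.4. Let $\theta^*$ solve $\mathbb Eg(X,Y(a);\theta)=0$ in a fixed compact convex set $\Theta\subset\mathbb R^p$. Assume the following uniformly in $d$:*

- *$\theta^*$ is interior and well separated, and $J=\mathbb E\nabla g(X,Y(a);\theta^*)$ has a bounded inverse.*
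- *At both $(X,Y(a))$ and $(X,f(X))$, the score and its first two $\theta$-derivatives have an envelope with bounded fourth moment.*

*Fix $\lambda$ and $c\in\mathbb R^p$, and let $\hat\theta$ minimize the norm of the left side of (1) over $\Theta$, with the weights (3). Then the normal limit of Theorem 3.4 holds for $c^\top(\hat\theta-\theta^*)$ with*

$$R=-c^\top J^{-1}\{g(X,Y(a);\theta^*)-\lambda g(X,f(X);\theta^*)\},$$

*provided $\operatorname{Var}R$ is bounded away from zero.*

## 4. Numerical Illustration

Table 1 evaluates the formulas above when there are half as many labels as dimensions. No simulation is involved.

| $\sigma^2$ | Equal weights, uniform exploration | Best convergent policy and estimator | Algorithm 1 |
|---|---|---|---|
| $1$ | 2.00 | 1.78 | $\le1.12$ |
| $0.1$ | 1.10 | 0.67 | $\le0.22$ |
| $\to0$ | 1.00 | 0.50 | $\le0.06$ |

*Table 1.* Limiting worst-case $n\cdot$MSE for $\tau=1$, $\alpha=1/2$, $\epsilon=0.05$ and $\pi_{\min}=0$.

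Our results concern one action with a fixed per-round exploration rate, and they use the symmetry in Assumption 2.1 exactly. Approximately spherical embeddings and joint designs for several actions remain open.

## A. Proofs of Main Results

Constants $C$ do not depend on $d$. Remainders are uniform in $k$, the policy and the reward law. Matrix norms without a subscript are operator norms, and $L=1/\epsilon$.

Let $\mathbb E_k$ condition on everything observed through the $k$th label. Let $I_k$ be the set of rounds spent waiting for label $k$, including the last one. Its size is geometric with mean $1/\epsilon$. The conditional $\nu$-density of $U_k$ is $p_k(y)=\mathbb E_{k-1}\sum_{t\in I_k}\pi_t(y)$, where $\pi_t(y)$ averages $\pi_t(X)$ given $U=y$. Hence

$$\pi_{\min}/\epsilon\le p_k\le L. \tag{7}$$

We combine (7) with three standard facts.

**(S1)** Under $\nu$, $\mathbb E|y^\top U|^p\le C_p\|y\|^p$, and $\operatorname{Var}(U^\top MU)\le2\|M\|_F^2$ for symmetric $M$. Also $\mathbb E(T_d(Z)-Z)^2\to0$.

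**(S2)** Under $\nu^{\otimes n}$, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/C}$, for a universal $C$ (Ledoux, 2001).

**(S3)** Write $h=\sum_jh_j$ in spherical harmonics (Atkinson & Han, 2012). The degree-$j$ space has dimension $N_j$, with $N_2\ge d^2/C$ and $N_j\ge d^3/C$ for $j\ge3$. The Gegenbauer polynomials are $P_j(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,S)^j$, where $S$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Averaging over the points at angle $\eta$ multiplies $h_j$ by $P_j(\cos\eta)$. For $y,y'$ on the sphere and Haar $O\in SO(d)$,

$$\int P_j\big(\tfrac{y^\top U}d\big)P_j\big(\tfrac{y'^\top U}d\big)d\nu=\frac{P_j(y^\top y'/d)}{N_j},\qquad \mathbb E\,h(Oy)h(Oy')=\sum_j\|h_j\|^2P_j\big(\tfrac{y^\top y'}d\big).$$

### A.1. Proof of Theorem 3.1

*Information bound.* Consider any admissible policy, and let $m_k$ be the minimizer in $\Psi_k(\Lambda_k)$. Averaging $p_k$ over the level sets of $y\mapsto m_{k-1}^\top y$ and composing with $T_d$ gives an element of $\mathcal Q$. Since $\|m_{k-1}\|^2\le n/\Lambda_n\le C$, (S1) yields

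$$\mathbb E_{k-1}(1-U_k^\top m_{k-1})^2\le F(\|m_{k-1}\|^2)+o(1). \tag{8}$$

Apply Lemma B.4 to the path $\rho$ from (6). In its notation, $c_k=\kappa_kF'(u_k)$. Concavity of $F$ (Lemma B.1) gives

$$\kappa_kF(\|m_{k-1}\|^2)-c_k\|m_{k-1}\|^2\le\kappa_k\{F(u_k)-u_kF'(u_k)\}.$$

Summing over $k$, we obtain

$$\mathbb E\Psi_n\le d\psi+o(d). \tag{9}$$

*Lower bound.* Fix $\tau'<\tau$. Draw $r_0\sim\mathcal N(0,1)$ and $\beta\sim\mathcal N(0,\tau'^2I/d)$ independently. Let $R_\perp\sim\mathcal N(0,\sigma^2)$ be independent noise, and give all other actions reward zero. Estimating $\theta^*$ is then equivalent to estimating $r_0$.

The policy's factors in the likelihood do not involve $(r_0,\beta)$. The posterior of $r_0$ is therefore Gaussian, with precision

$$1+\mathbf 1^\top(\sigma^2I+\tau'^2G)^{-1}\mathbf 1\le1+\frac{\tau^2}{\tau'^2}\frac{\Psi_n}{\sigma^2}.$$

By Jensen's inequality and (9), $n$ times the Bayes risk is at least $(\tau'/\tau)^2V^*-o(1)$.

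Clip any estimator of $r_0$ to $[-d,d]$. This does not increase its risk when $|r_0|\le d$. The event $\{\|\beta\|>\tau\}\cup\{|r_0|>d\}$ has exponentially small prior probability, so it contributes $o(1/d)$ to the clipped estimator's Bayes risk. The maximal risk over $\mathcal P(\sigma,\tau)$ thus obeys the same lower bound. Let $\tau'\uparrow\tau$.

*Upper bound.* Under Algorithm 1, Lemma B.6 gives unbiasedness. Together with (4) and Assumption 2.2, it also gives

$$\sup_{P\in\mathcal P(\sigma,\tau)}n\,\mathbb E(\hat\theta-\theta^*)^2\le\sigma^2\,\mathbb E[n/\Psi_n]+o(1).$$

By Lemma B.5, $n/\Psi_n\to\alpha/\psi$ in probability. Since $n/\Psi_n\le1+\|G\|/\rho_*$, Lemma B.3 gives uniform integrability. $\square$

### A.2. Proof of Theorem 3.2

Fix $P$ and choose $\bar\pi$ nearly attaining the infimum in (2). Put $\bar p(y)=\mathbb E[\bar\pi(X)\mid U=y]/\epsilon\le L$. The formula for $p_k$ shows that

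$$\frac1n\sum_k\mathbb E\|p_k-\bar p\|_{L^1(\nu)}\to0.$$

In particular, $\omega:=\int\bar p\,d\nu\to1$.

Let $\bar\Sigma=\int yy^\top\bar p\,d\nu$. For symmetric $M$ with $\|M\|_F=1$, (S1) gives

$$\langle M,\bar\Sigma-\omega I\rangle=\int(y^\top My-\operatorname{tr}M)\,\bar p\,d\nu\le\sqrt2L .$$

Hence, for fixed $\delta>0$, at most $2L^2/\delta^2$ eigenvalues of $\bar\Sigma$ exceed $\omega+\delta$. Let $\mathcal V$ be the orthogonal complement of the corresponding eigenvectors and of $\int y\,\bar p\,d\nu$. For $m\in\mathcal V$ with $\|m\|\le C$, Cauchy–Schwarz gives

$$\int(1-y^\top m)^2p_k\,d\nu\le\omega+(\omega+\delta)\|m\|^2+C\|p_k-\bar p\|_{L^1(\nu)}^{1/2}.$$

Restricting the ridge problem to $\mathcal V$ can only increase $\Psi_n$. Put $\kappa_*=\kappa(\alpha,\rho_*)$ and use the path $\rho(s)=\rho_*+\kappa_*(\alpha-s)$. By (5), $\kappa\equiv\kappa_*$ on this path, so $\kappa_k=c_k=\kappa_*$ in Lemma B.4. The terms in $\|m_{k-1}\|^2$ cancel up to $C\delta+o(1)$, and

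$$\mathbb E\Psi_n\le n\{\kappa_*+C\delta+o(1)\}$$

uniformly over $\mathcal P(\sigma,\tau)$. Outside this class, use $\Psi_n\le n$. Letting $\delta\downarrow0$ and repeating the Bayes argument of A.1 proves the lower bound.

For attainment, apply Theorem 3.1 with $\pi_{\min}=\epsilon$. Algorithm 1 is then uniform exploration and $F(u)=1+u$. The path above solves the $\rho$-equation in (6), so $\psi=\alpha\kappa_*$. $\square$

### A.3. Proof of Corollary 3.3

Suppose a smooth function $\chi(s,\rho)$ satisfies $\chi(0,\cdot)=0$, $\partial_\rho\chi\ge0$ and $\partial_s\chi\le\kappa F(\partial_\rho\chi)$. Along (6), concavity gives

$$\frac{d}{ds}\chi(s,\rho(s))\le\kappa\{F(\partial_\rho\chi)-F'(u)\partial_\rho\chi\}\le\kappa\{F(u)-uF'(u)\}.$$

Therefore $\psi\ge\chi(\alpha,\rho_*)$.

(i) Take $\chi=s\kappa$. Equation (5) gives $\partial_s\kappa=\kappa\,\partial_\rho\kappa$, so $\partial_s\chi=\kappa(1+\partial_\rho\chi)$. Since $F(u)>1+u$ for $u>0$, the comparison is strict.

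(ii) Take $\chi=sx$, where $x=4\bar\mu_1^2s\rho/(1+4\bar\mu_1^2s\rho)$. Then $\partial_s\chi=x(2-x)$ and $\bar\mu_1\sqrt{\partial_\rho\chi}=x/(2\rho)$. We have $\kappa\ge\rho/(1+\rho)$, and $F(u)\ge(1+\bar\mu_1\sqrt u)^2$ by Jensen's inequality. The required differential inequality follows from

$$\Big(1+\frac x{2\rho}\Big)^2-x(2-x)\Big(1+\frac1\rho\Big)=\Big(1-x-\frac x{2\rho}\Big)^2\ge0 .$$

This proves the upper bound.

For the lower bound, note that $F(u)\le(1+\sqrt{\bar\mu_2u})^2\le1+b+cu$, with $c=(1+1/b)\bar\mu_2$. Use the path $\rho(s)=\rho_*+c(\alpha-s)$. Since $\alpha\le b^2$, it satisfies $\kappa/(1-\kappa)\le\rho_*+b+2b^2$. Lemma B.4 and (8), which holds for any path, give $\mathbb E\Psi_n\le(1+b)\sum_k\kappa_k+o(d)$ for every admissible policy. Apply this to Algorithm 1, for which $\mathbb E\Psi_n/d\to\psi$.

(iii) For $\rho\le1$ and $s\le\alpha<1$, equations (5) and (10) give $\kappa\le\rho/(1-\alpha)$ and $\partial_\rho\kappa\ge1/9$. In the construction of Lemma B.2, a trajectory with $\rho_*\le\rho(0)\le1$ therefore has $u\ge s/9$ and $|\rho'|\le C(\rho\vee\rho_*)/\sqrt s$. Here $C$ does not depend on $\rho_*$. For small $\rho_*$, the intermediate value argument thus gives a solution with $\rho(0)\le C'\rho_*$.

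Along these solutions, $\partial_\rho\kappa\to1/(1-s)$ uniformly. The maximizer defining $\bar\mu_2$ is even, so $F(u)\ge1+\bar\mu_2u$. Integrating (6) gives

$$\liminf u(\alpha)\ge\{(1-\alpha)^{-\bar\mu_2}-1\}/\bar\mu_2 .$$

Since $\Psi_n\ge d\rho_*\|m_n\|^2$, Lemma B.5 implies $\psi\ge\rho_*u(\alpha)$, that is, $V^*\le\alpha\tau^2/u(\alpha)$. Finally, $\kappa(\alpha,\rho_*)\sim\rho_*/(1-\alpha)$ gives the limit of $V^{\rm conv}$. $\square$

### A.4. Proof of Theorem 3.4

Here $U$ is the perturbed embedding. Write $R-r_0=h(U)+\zeta$, with $\mathbb E[\zeta\mid U]=0$. By (S3), $\|h_1\|^2=\tau_\eta^2$, and for each $K$,

$$\|h_{>K}\|\le C\sup_{j>K}|P_j(\cos\eta)|\le C\,\mathbb E(\cos^2\eta+S^2\sin^2\eta)^{K/2}\to C\cos^K\eta .$$

Let $W=w/\|w\|$. Lemma B.5 gives $\|W\|_\infty\to0$ in probability. Split $\sum_kW_k(R_k-r_0)$ according to $h_{\le K}$, $h_{>K}$ and $\zeta$.

Given $G$, the first part is asymptotically centered normal, by rotation invariance and Lemmas B.3 and B.7. By Lemma B.6, its variance is $\tau_\eta^2W^\top GW+\sum_{j=2}^K\|h_j\|^2+o_p(1)$. The second part has second moment at most $(1+o(1))\|h_{>K}\|^2$.

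Given the embeddings, the third part is a sum of independent centered variables. Its Lyapunov sum has conditional mean at most $C\|W\|_\infty^2$ given $G$. Its variance is $\sum_kW_k^2\phi(U_k)$, where $\phi(U)=\mathbb E[\zeta^2\mid U]$ is bounded in $L^2(\nu)$. Given $G$, this quantity has mean $\mathbb E\zeta^2$ and variance at most

$$\|W\|_\infty^2\sum_{j\ge1}\|\phi_j\|^2\,\|P_j[G]\|=o_p(1).$$

So the third part is asymptotically $\mathcal N(0,\mathbb E\zeta^2)$ given the embeddings, and hence asymptotically independent of the first.

Let $d\to\infty$ and then $K\to\infty$. Standardization is legitimate because $\Sigma_n/\|w\|^2\ge\sigma_\eta^2\ge\sin^2\eta\operatorname{Var}R$. The unlabeled term is negligible because $\|w\|^2\ge1/n$. The last claim follows from (4), Lemma B.5 and $\sigma_\eta^2\le\sigma^2+\tau^2\sin^2\eta$. $\square$

### A.5. Proof of Corollary 3.5

Let $\phi$ have bounded second moment. Lemma B.6 gives $\sum_kw_k\phi(X_k,Y_k)=\mathbb E\phi+O_p(n^{-1/2})$. Each labeled pair has the population law, so Cauchy–Schwarz gives $\sum_k|w_k\phi(X_k,Y_k)|=O_p(1)$.

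Write $\hat g(\theta)$ for the left side of (1). These bounds show that $\hat g(\theta)-\mathbb Eg(X,Y(a);\theta)\to0$ pointwise in probability, and that the first two derivatives of $\hat g$ are uniformly $O_p(1)$. The convergence is therefore uniform, and separation gives consistency.

Also $\nabla\hat g(\theta^*)=J+o_p(1)$. With probability tending to one, $\hat\theta$ is an interior minimizer with invertible Jacobian, and hence a root. Taylor expansion gives

$$c^\top(\hat\theta-\theta^*)=\sum_kw_k(R_k-\mathbb ER)+o_p(n^{-1/2}).$$

The argument of A.4 applies to this sum. $\square$

## B. Lemmas

**Lemma B.1** (Concavity). *Let $\mu_j(v)=\mathbb E[q_v(Z)Z^j]$. The functions $\mu_1,\mu_2$ are bounded and nonnegative, and extend continuously to $v=0$. Moreover, $F\ge1$, $F'(v^2)=\mu_1/v+\mu_2$, and $F$ is concave.*

*Proof.* If $\pi_{\min}=\epsilon$, then $F(u)=1+u$. Otherwise, $q_v=1/\epsilon$ exactly on $\{z>z_1\}\cup\{z<-z_2\}$, where

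$$z_2-z_1=2/v,\qquad z_1+z_2>0,\qquad \bar\Phi(z_1)+\bar\Phi(z_2)=\frac{\epsilon-\pi_{\min}}{1-\pi_{\min}} .$$

Here $\bar\Phi$ and $\varphi$ are the normal tail and density. This description gives the properties of $\mu_j$. The choice $q\equiv1$ gives $F\ge1$, and the envelope theorem gives the formula for $F'$. Evaluating the Gaussian integrals,

$$F'(v^2)=1+\frac{1-\pi_{\min}}{2\epsilon}\,(z_1+z_2)\{\varphi(z_1)+\varphi(z_2)\}.$$

Parametrize by $p=\bar\Phi(z_2)$. Then $dz_1/dp=1/\varphi(z_1)$ and $dz_2/dp=-1/\varphi(z_2)$, so $v$ increases with $p$. With $x=(z_2^2-z_1^2)/2>0$,

$$\frac d{dp}\Big[(z_1+z_2)\{\varphi(z_1)+\varphi(z_2)\}\Big]=2x-2\sinh x<0 .$$

Thus $F'$ is decreasing. $\square$

Call $\rho:[0,\alpha]\to[\rho_*,\infty)$ a *path* if it is absolutely continuous, $\rho(\alpha)=\rho_*$, and $c=-\rho'$ is continuous on $(0,\alpha]$ with $0\le c(s)\le C/\sqrt s$.

**Lemma B.2** (Existence). *System (6) has a solution. For every solution, $u(s)\ge s/C$ and $\rho$ is a path.*

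*Proof.* Differentiating (5) gives

$$1/\partial_\rho\kappa=(1+\rho+s\kappa)^2-s. \tag{10}$$

This is positive because $1+\rho+s\kappa=(\rho+s\kappa)/\kappa>\max(1,s)$. The second assertion now follows from $u'\ge\partial_\rho\kappa$ and Lemma B.1.

For existence, evaluate $\kappa$ and $\partial_\rho\kappa$ at $\rho\vee\rho_*$, and use $v=\sqrt u$ as the independent variable. With $\tilde F(v)=F(v^2)$, the system becomes

$$\frac{ds}{dv}=\frac{2v}{\tilde F\,\partial_\rho\kappa},\qquad\frac{d\rho}{dv}=-\frac{\kappa\,\tilde F'}{\tilde F\,\partial_\rho\kappa},\qquad(s,\rho)\big|_{v=0}=(0,\rho_0).$$

The right side is continuous in $v$ and locally Lipschitz in $(s,\rho)$. Since $\tilde F\le C(1+v^2)$, $s$ reaches $\alpha$ at a finite $v$, with positive derivative. The value of $\rho$ at that point is continuous in $\rho_0$, and is at most $\rho_*$ when $\rho_0=\rho_*$.

Let $\rho_1=\max(\rho_*,1+\alpha)$. For $\rho\ge\rho_1$ and $s\le\alpha$, (10) gives $\rho^2\le1/\partial_\rho\kappa\le4\rho^2$. Cauchy–Schwarz gives $\tilde F'/\tilde F\le2\sqrt L$. In this region, therefore, $1/\rho\le1/\rho_0+Cv$. So there is $v_*\in(0,1]$ such that, for all large $\rho_0$, the trajectory has $\rho\ge\rho_1$ while $v\le v_*$ and $s\le\alpha$. On this stretch,

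$$\frac{ds}{dv}\ge\frac{v}{C(1/\rho_0+Cv)^2}.$$

The integral of this bound over $[0,v_*]$ diverges as $\rho_0\to\infty$. For large $\rho_0$, then, $s$ reaches $\alpha$ while $\rho\ge\rho_1$. By continuity, some $\rho_0$ gives $\rho(\alpha)=\rho_*$. That trajectory stays at or above $\rho_*$, so it solves (6). $\square$

**Lemma B.3** (Policy-independent spectrum). *Let $A_k=\sum_{i\le k}U_iU_i^\top$ and $\gamma=1/\kappa-1$. For every admissible policy, uniformly over $\rho$ in compact subsets of $(0,\infty)$,*

$$\operatorname{tr}(A_k+d\rho I)^{-1}-\gamma(s_k,\rho)\to0,\qquad d\operatorname{tr}(A_k+d\rho I)^{-2}+\partial_\rho\gamma(s_k,\rho)\to0$$

*in $L^2$. All moments of $\|G\|$ are bounded.*

*Proof.* Under $\nu^{\otimes n}$, the means converge by the Marchenko–Pastur law. Its equation $1/\gamma=\rho+s/(1+\gamma)$ is (5).

Both statistics are bounded. Let $\mathbf U$ have rows $U_1,\dots,U_k$. Their gradients in $\mathbf U$ are $-2\mathbf U(A_k+d\rho I)^{-2}$ and $-4d\,\mathbf U(A_k+d\rho I)^{-3}$, with Frobenius norm $O(1/d)$. By (S2), any fixed deviation has probability $e^{-\Omega(d^2)}$. By (7), an admissible policy multiplies probabilities by at most $L^n=e^{O(d)}$, which proves the limits.

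Similarly, $\sqrt{d\|G\|}$ is 1-Lipschitz, with mean $O(\sqrt d)$ under $\nu^{\otimes n}$. Hence $\mathbb P(\|G\|^{1/2}>C+x)\le2L^ne^{-dx^2/C}$. $\square$

**Lemma B.4** (Potential identity). *Fix any path $\rho$ and any admissible policy. Let $\Lambda_k=d\rho(s_k)$, and let $m_k$ be the minimizer in $\Psi_k(\Lambda_k)$. Put $e_k=1-U_k^\top m_{k-1}$, $\kappa_k=\kappa(s_k,\rho(s_k))$ and $c_k=c(s_k)$. Then*

$$\mathbb E\Big|\Psi_n-\sum_{k=1}^n\big(\kappa_k\,\mathbb E_{k-1}e_k^2-c_k\|m_{k-1}\|^2\big)\Big|=o(d).$$

*The same holds if all ridge problems are restricted to a nonrandom subspace of bounded codimension.*

*Proof.* Let $B_k=(A_k+\Lambda_kI)^{-1}$ and $\Delta_k=\Lambda_{k-1}-\Lambda_k$. By the definition of a path,

$$\Delta_k\le C\sqrt d,\qquad\sum_k\Delta_k\le Cd,\qquad\sum_k|\Delta_k-c_k|=o(d).$$

We have $\|B_k\|\le C/d$, and every ridge minimizer has squared norm at most $n/\Lambda_n\le C$. Thus $e_k$ has bounded conditional moments of every order.

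Let $m_k'$ be the minimizer in $\Psi_k(\Lambda_{k-1})$, and put $\hat\kappa_k=(1+U_k^\top B_{k-1}U_k)^{-1}$. The rank-one update and the normal equations give

$$m_k'-m_{k-1}=D_k:=\hat\kappa_ke_kB_{k-1}U_k,\qquad m_k-m_k'=\Delta_kB_km_k', \tag{11}$$

$$\Psi_k(\Lambda_{k-1})-\Psi_{k-1}(\Lambda_{k-1})=\hat\kappa_ke_k^2 .$$

Evaluating each objective at the other's minimizer gives

$$\Delta_k\|m_k'\|^2\le\Psi_k(\Lambda_{k-1})-\Psi_k(\Lambda_k)\le\Delta_k\|m_k\|^2 .$$

By (11), both squared norms equal $\|m_{k-1}\|^2+O(d^{-1/2})$ in $L^1$. By (7), (S1) and Lemma B.3, the bounded variable $\hat\kappa_k-\kappa_k$ tends to zero in every $L^p$ with $p<\infty$. Finally, $\sum_k\kappa_k(e_k^2-\mathbb E_{k-1}e_k^2)$ has variance $O(d)$. Summing the increments proves the identity.

For a subspace, replace each $U_i$ by its projection. This is a bounded-rank perturbation of $A_k$, and it changes the relevant resolvent trace by $O(1/d)$. $\square$

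**Lemma B.5** (Tracking). *Under Algorithm 1, $\max_k\mathbb E\big|\|m_k\|^2-u_k\big|\to0$ and $\Psi_n/d\to\psi$ in $L^1$. Also $\|w\|_\infty/\|w\|\to0$ in probability.*

*Proof.* At step $k$, abbreviate $B=B_{k-1}$, $m=m_{k-1}$, $\hat m=\hat m_{k-1}$, $\hat v=\|m\|$ and $\mu_j=\mu_j(v_k)$. Symmetry about the axis $\hat m$ and (S1) give

$$\mathbb E_{k-1}[e_kU_k]=-\{\mu_1+\mu_2\hat v+o(1)\}\,\hat m,\qquad\mathbb E_{k-1}e_k^2=1+2\mu_1\hat v+\mu_2\hat v^2+o(1). \tag{12}$$

*Step 1: the drift cancels.* For any scalar variable $\xi$, (7) implies $\|\mathbb E_{k-1}[\xi U_k]\|\le(L\,\mathbb E_{k-1}\xi^2)^{1/2}$. Taking $\xi=(\hat\kappa_k-\kappa_k)e_k$ gives

$$\mathbb E_{k-1}D_k=-\kappa_k(\mu_1+\mu_2\hat v)B\hat m+o(1/d)\quad\text{in }L^1 .$$

Next, the resolvent identities give

$$B_k-B=\Delta_kB_k(A_k+\Lambda_{k-1}I)^{-1}-\hat\kappa_kBU_kU_k^\top B .$$

Since $\mathbb E|U_k^\top Bm|\le C/d$, it follows that $\mathbb E\|B_km_k'-Bm\|\le Cd^{-3/2}$.

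By Lemma B.1, $c_k=\kappa_k(\mu_1/v_k+\mu_2)$. With $M_k=\sum_{i\le k}(D_i-\mathbb E_{i-1}D_i)$, equation (11) becomes

$$m_k-m_{k-1}=M_k-M_{k-1}+b_k+r_k,\qquad b_k=\kappa_k\mu_1\Big(\frac{\hat v}{v_k}-1\Big)B\hat m, \tag{13}$$

where $\sum_k\mathbb E\|r_k\|=o(1)$. The drift $b_k$ vanishes when $\hat v=v_k$.

*Step 2: the norm follows (6).* Expand

$$\|m_k\|^2-\|m_{k-1}\|^2=2m^\top(m_k-m_{k-1})+\|m_k-m_{k-1}\|^2.$$

In the first term, the martingale part has total variance $O(1/d)$, and

$$|m^\top b_k|\le\frac{C\hat v\,|\hat v-v_k|}{d\,v_k}\le\frac{C|\hat v^2-u_k|}{d\,v_k}.$$

By (11), replacing the second term by $\|D_k\|^2$ has total $L^1$ cost $O(d^{-1/2})$. Lemma B.3, (S1) and the identity $-\kappa^2\partial_\rho\gamma=\partial_\rho\kappa$ give

$$d\|D_k\|^2=e_k^2\,\partial_\rho\kappa(s_k,\rho(s_k))+o(1)\quad\text{in }L^1 .$$

Replacing $e_k^2$ by its conditional mean adds a martingale of variance $O(1/d)$. By (12),

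$$|\mathbb E_{k-1}e_k^2-F(u_k)|\le C|\hat v-v_k|+o(1)\le C|\hat v^2-u_k|/v_k+o(1).$$

Compare with the Riemann sum for $u'=F(u)\partial_\rho\kappa$. For $x_k=\mathbb E|\|m_k\|^2-u_k|$, we obtain

$$x_k\le o(1)+\sum_{j\le k}\frac{C}{d\,v_j}\Big(x_{j-1}+\frac Cd\Big).$$

Lemma B.2 gives $\sum_j1/(dv_j)\le C$, so Gronwall's inequality yields $\max_kx_k\to0$. Lemma B.4 and (12) now give $\Psi_n/d\to\psi$. Since $|\hat v-v_k|\le|\hat v^2-u_k|^{1/2}$, we also have $\sum_k\mathbb E\|b_k\|\to0$.

*Step 3: no weight dominates.* By (11), $|1-U_i^\top m_i|\le2|e_i|+C$. By (13),

$$U_i^\top(m_n-m_i)=U_i^\top(M_n-M_i)+o_p(\sqrt d)$$

uniformly in $i$. The increments of this martingale have fourth moments $O(d^{-2})$, so Burkholder's inequality bounds its fourth moment by $C$. Hence $\max_i|1-U_i^\top m_n|=o_p(\sqrt d)$. Since $\Psi_n\|w\|\ge\Psi_n/\sqrt n$ and $\psi>0$, the last claim follows. $\square$

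**Lemma B.6** (Misspecification acts as noise). *Let $P_j[G]$ denote the entrywise image of $G$. Under Algorithm 1, $\sup_{j\ge2}\mathbb E\|P_j[G]-I\|^2\to0$. For any square-integrable function $R$ of $(X,Y(a))$, write $R=r_0+h(U)+\zeta$ with $r_0=\mathbb ER$ and $\mathbb E[\zeta\mid U]=0$. Then*

$$\mathbb E[R_k\mid G]=r_0,\qquad\operatorname{Cov}\big((R_k)_k\mid G\big)=\sum_{j\ge1}\|h_j\|^2P_j[G]+\mathbb E\zeta^2\,I. \tag{14}$$

*Consequently, $\sum_kw_kR_k$ is unbiased for $r_0$, with variance*

$$\mathbb ER_\perp^2\;\mathbb E\|w\|^2+\|\beta\|^2\,\mathbb E[w^\top Gw]+o(1/n)\,\mathbb ER_\perp^2.$$

*Proof.* The law of $(U_1,\dots,U_n)$ is invariant under a common rotation. The policy sees only embeddings, so the $\zeta_k$ are independent and centered given the embeddings. Applying an independent Haar rotation and (S3) proves (14).

For $j\ge3$, (7) and (S3) give $\mathbb E\|P_j[G]-I\|_F^2\le Ln^2/N_j=O(1/d)$.

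For $j=2$, write $P_2[G]-I=Q+Q^\top$, where $Q$ is strictly lower triangular with rows $Q_k$. Since $P_2(x)=(dx^2-1)/(d-1)$, each entry of $Q$ has fourth moment $O(d^{-4})$. Thus $\mathbb E\|Q_k\|^4\le C/d^2$ and $\mathbb E\|Q\|_F^4\le C$. For $l<k$, the row $Q_l$ is determined before $U_k$ is drawn. So (7) and (S3) give

$$\mathbb E(Q_k^\top Q_l)^2\le\frac L{N_2}\,\mathbb E\big[Q_l^\top P_2[G]Q_l\big]\le\frac{C}{d^2}\,\mathbb E\big[(1+2\|Q\|_F)\|Q_l\|^2\big].$$

Summing over $k$ and $l$ yields $\mathbb E\|Q\|^4\le\mathbb E\|QQ^\top\|_F^2=O(1/d)$.

Finally, $w$ is a function of $G$, and $P_1[G]=G$. By (4), $n\|w\|^2\le1+\|G\|/\rho_*$, which has bounded moments. The variance formula follows from (14) and Cauchy–Schwarz. $\square$

**Lemma B.7** (Normality under rotation). *Fix $K$. Let $p=\sum_{j=1}^Kh_j$ be a sum of homogeneous harmonic polynomials with $\|p\|_{L^2(\nu)}\le C$. Let $y_1,\dots,y_n$ lie on the sphere and have $\|G\|\le C$. Let $W$ be a unit vector with $\|W\|_\infty\to0$. For Haar $O\in SO(d)$, put $H=\sum_kW_kp(Oy_k)$. Then $\mathbb Ee^{\mathrm ixH}-e^{-x^2\operatorname{Var}H/2}\to0$, locally uniformly in $x$.*

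*Proof.* Equip antisymmetric matrices with half the Frobenius inner product. The resulting Laplacian on $SO(d)$ has spectral gap at least $d/C$ (Meckes, 2019). It acts on $O\mapsto h_j(Oy)$ with eigenvalue $-j(j+d-2)$.

Define $\tilde H$ in the same way as $H$, from $\tilde p=\sum_jd\,h_j/\{j(j+d-2)\}$. Integration by parts gives

$$\mathbb E[H\phi(H)]=\mathbb E[\Gamma\phi'(H)],\qquad\Gamma=\langle\nabla H,\nabla\tilde H\rangle/d .$$

In particular, $\mathbb E\Gamma=\operatorname{Var}H$. Taking $\phi(h)=e^{\mathrm ixh}$ and solving the resulting differential equation in $x$ bounds the stated difference by $x^2\,\mathbb E|\Gamma-\mathbb E\Gamma|/2$. It remains to show that $\operatorname{Var}\Gamma\to0$.

Put $x_k=Oy_k$. Then $\nabla H=E-E^\top$, where $E=\sum_kW_k\nabla p(x_k)x_k^\top$. Define

$$a_1^2=\sum_kW_k^2\big(\|\nabla p(x_k)\|^2+\|\nabla\tilde p(x_k)\|^2\big),\qquad a_2=\max_k|W_k|\big(\|\nabla^2p(x_k)\|+\|\nabla^2\tilde p(x_k)\|\big).$$

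The matrix with rows $x_k$ has norm at most $C\sqrt d$, so $\|E\|_F\le C\sqrt d\,a_1$. The derivative of $E$ along a unit antisymmetric matrix $\Omega$ is

$$\sum_kW_k\nabla^2p(x_k)\,\Omega x_kx_k^\top+E\,\Omega^\top,$$

whose Frobenius norm is at most $C(d\,a_2+\sqrt d\,a_1)$. The same bounds hold for $\tilde H$. Therefore $\|\nabla\Gamma\|\le C(\sqrt d\,a_1a_2+a_1^2)$, and the Poincaré inequality gives

$$\operatorname{Var}\Gamma\le C\,\mathbb E[a_1^2a_2^2+a_1^4/d].$$

A homogeneous harmonic polynomial satisfies $\int\|\nabla h_j\|^2d\nu=j(2j+d-2)\|h_j\|^2/d$, and its partial derivatives are again homogeneous and harmonic. On polynomials of degree at most $K$, the $L^4(\nu)$ and $L^2(\nu)$ norms are equivalent uniformly in $d$ (Beckner, 1992). Hence $\mathbb Ea_1^4\le C_K$ and $\mathbb Ea_2^4\le C_K\sum_kW_k^4\to0$. $\square$

## C. Consistent Estimate of Asymptotic Variance

Before running Algorithm 1, collect $2n_0$ labels by uniform exploration, where $n_0=\lceil d^{3/4}\rceil=o(n)$. Using their perturbed embeddings, form

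$$\xi_j=\tfrac12(R_{2j}-R_{2j-1})(U_{2j}-U_{2j-1}),\qquad\hat\tau^2=\frac1{n_0(n_0-1)}\sum_{j\ne l}\xi_j^\top\xi_l .$$

This is a moment estimator in the spirit of Dicker (2014). Let $\hat\sigma^2$ be the pilot sample variance of $R$ minus $\hat\tau^2$.

**Theorem C.1.** *In the setting of Theorem 3.4, $\hat\Sigma_n=\hat\sigma^2\|w\|^2+\hat\tau^2w^\top Gw$ satisfies $\hat\Sigma_n/\Sigma_n\to1$ in probability. Wald intervals based on $\hat\Sigma_n$ therefore have asymptotically exact coverage.*

*Proof.* The $\xi_j$ are i.i.d. with $\|\mathbb E\xi_1\|^2=\tau_\eta^2$. Cauchy–Schwarz and (S1) give $\|\mathbb E\xi_1\xi_1^\top\|\le C$, so

$$\mathbb E(\xi_1^\top\xi_2)^2=\|\mathbb E\xi_1\xi_1^\top\|_F^2\le Cd.$$

The variance formula for U-statistics gives $\operatorname{Var}\hat\tau^2\le C(1/n_0+d/n_0^2)\to0$. The sample variance is consistent by the fourth-moment bound. Finally, $n\|w\|^2$ and $n\,w^\top Gw$ are $O_p(1)$, while $n\Sigma_n$ is bounded away from zero. $\square$
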